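# Score, Likelihood Ratio and Wald Statistics for Current Status Data: A Short Proof of the Limit Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Wellner (2001, 2005) found the limit distributions of the likelihood ratio statistic, three score statistics and a Wald statistic for testing $F(t_0)=\theta_0$ with current status data, under the null hypothesis and under local alternatives of height and width $n^{-1/3}$. We give one short proof of these results. We assume that $0<\theta_0<1$ and that the failure and inspection time distributions are continuous, with positive derivatives at $t_0$. The Wald statistic also needs consistent estimators of these derivatives. The proof rests on exact formulas which express the statistics through two one-sided maxima of a random walk. Since maxima are Lipschitz functions of the path, the limits follow from the invariance principle and Kolmogorov's inequality. No preliminary asymptotic theory for the maximum likelihood estimators is needed.

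**KEYWORDS:** Brownian motion, current status data, greatest convex minorant, likelihood ratio statistic, local alternatives, score statistic, Wald statistic

## 1 Introduction

Tests for the value of a monotone function at a point have limit laws built from convex minorants of Brownian motion with parabolic drift. We return to the best known example and show that these laws can be derived by elementary means.

**Current Status Data:** A subject fails at time $Y\sim F$ and is inspected at an independent time $T\sim G$, where $F$ and $G$ are continuous distribution functions on $(0,\infty)$. Only $T$ and $\Delta=1\{Y\le T\}$ are recorded. From $n$ independent copies $(\Delta_i,T_i)$ we wish to test $H_0:F(t_0)=\theta_0$, for given $t_0>0$ and $\theta_0\in(0,1)$.

The limit law of the maximum likelihood estimator (MLE) at $t_0$ is given in Groeneboom and Wellner (1992). Banerjee and Wellner (2001) treated the likelihood ratio statistic. Banerjee and Wellner (2005) added the score statistics, and their Theorems 3.1 and 4.1 collect the null and local limits of all five statistics. Their argument uses joint convergence of the localized constrained and unconstrained MLEs, tightness of the set where the two differ, and Donsker classes to control remainders. Banerjee (2007) extended this method to monotone response models. Groeneboom and Jongbloed (2015) gave a second proof of the null limit of the likelihood ratio statistic. It uses a Lagrange multiplier, whose order is found by locating jump points of the MLE.

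Here we prove Theorems 3.1 and 4.1 of Banerjee and Wellner (2005) without any of these steps. We subtract a line of slope $x$ from the cumulative sum diagram and record how far the result drops to the left and to the right of $t_0$. This gives two monotone functions $L_n(x)$ and $R_n(x)$. The rescaled MLE at $t_0$ is the point where they cross, and the likelihood ratio statistic is twice a weighted area between their graphs. The score statistics have a similar description.

Several ingredients are known. The convex minorant description of the MLE goes back to Ayer et al. (1955), and that of the constrained MLE is due to Banerjee and Wellner (2001); both are rederived below. The relation between slopes and maximizers is the switching relation of Groeneboom (1985). Comparing extremes on the two sides of a point underlies the min-max arguments of Brunk (1970) and Wright (1981); see Ren (2026) for a recent instance. Writing a loss as an integral over levels is due to Schervish (1989) and Ehm et al. (2016), and Jordan, Mühlemann and Ziegel (2020) use it to solve isotonic problems one level at a time. The difference $R_n-L_n$ plays the role of the multiplier of Groeneboom and Jongbloed (2015). To our knowledge, the formulas for the test statistics in terms of $L_n$ and $R_n$, and the resulting proof, are new.

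Section 2 defines the statistics and gives the exact formulas. Sections 3 and 4 state the limit theorems, and Section 5 summarizes the method. All proofs are in Section 6.

## 2 The Statistics and Two One-Sided Maxima

We work under the following condition. It is slightly weaker than that of Banerjee and Wellner (2005), who require continuous differentiability near $t_0$.

**Assumption A:** $F(t_0)=\theta_0$, and $F$ and $G$ have derivatives $f_0>0$ and $g_0>0$ at $t_0$.

Write $\sigma^2=\theta_0(1-\theta_0)$. The log-likelihood of a distribution function $H$ is
$$\ell_n(H)=\sum_{i=1}^n\{\Delta_i\log H(T_i)+(1-\Delta_i)\log(1-H(T_i))\}.$$
Let $\mathbb F_n$ maximize $\ell_n$, and let $\mathbb F_n^0$ maximize it subject to $H(t_0)=\theta_0$. By strict concavity their values at the $T_i$ are unique. As usual, we take $\mathbb F_n$ to be right-continuous and constant between inspection times.

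The likelihood ratio statistic is $2\log\lambda_n=2\{\ell_n(\mathbb F_n)-\ell_n(\mathbb F_n^0)\}$. The score statistics are
$$T_{n,j}=\sum_{i=1}^n\frac{(\mathbb F_n(T_i)-\mathbb F_n^0(T_i))^2}{q_j(T_i)(1-q_j(T_i))},\qquad q_1\equiv\theta_0,\quad q_2=\mathbb F_n,\quad q_3=\mathbb F_n^0,$$
with the conventions $0/0=0\cdot\infty=0$. The Wald statistic is
$$W_n=\frac{n^{2/3}(\mathbb F_n(t_0)-\theta_0)^2}{[\mathbb F_n(t_0)(1-\mathbb F_n(t_0))\hat f_n/(2\hat g_n)]^{2/3}},$$
where $\hat f_n$ and $\hat g_n$ are assumed consistent for $f_0$ and $g_0$ under $(F,G)$.

**The two maxima:** By a *path* we mean a continuous function $X:I\to\mathbb R$ with $X(0)=0$, where either $I$ is a compact interval with $0$ in its interior, or $I=\mathbb R$ and $X(z)/|z|\to\infty$ as $|z|\to\infty$. Put $I_-=I\cap(-\infty,0]$ and $I_+=I\cap[0,\infty)$. Let $s$, $s_-$ and $s_+$ be the right derivatives of the greatest convex minorants (GCMs) of $X$ on $I$, $I_-$ and $I_+$. The constrained slope is
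$$s^0=s_-\wedge0\ \text{ for } z<0,\qquad s^0=s_+\vee0\ \text{ for } z\ge0 .$$
Thus $s^0$ is the slope of the one-sided GCMs restricted to be nonincreasing on $I_-$ and nondecreasing on $I_+$. For $x\in\mathbb R$ define
$$\Phi_x(z)=xz-X(z),\qquad L(x)=\max_{I_-}\Phi_x,\qquad R(x)=\max_{I_+}\Phi_x .$$
Both $L$ and $R$ are nonnegative, finite and convex, hence continuous. Moreover $L$ is nonincreasing, $R$ is nondecreasing, and $L-R$ runs from $+\infty$ to $-\infty$.

**Proposition 2.1** *Let $X$ be a path.*

*(i) The zeros of $L-R$ form the interval $[s(0-),s(0)]$. If $R>0$ everywhere, the only zero is $s(0)$.*

*(ii) Let $\gamma$ be any zero, and let $J$ be the closed interval with endpoints $0$ and $\gamma$. Wherever $s\ne s^0$, both values lie in $J$, and*
$$\int_I\{s^2-(s^0)^2\}\,dz=2\int_J|L-R|\,dx,\tag{2.1}$$
$$\int_I(s-s^0)^2\,dz=2\int_J\{L-\min_JL+R-\min_JR\}\,dx.\tag{2.2}$$

**The cumulative sum diagram:** Set
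$$a=\sigma\sqrt{g_0},\qquad b=f_0g_0/2,\qquad \rho=(a/b)^{2/3},$$
$$\delta=\rho n^{-1/3},\qquad k=ng_0\delta,\qquad h=f_0\delta/2 .$$
Here $\delta$ is the unit of time, $k$ is roughly the number of inspections per unit, and $h$ is the unit of height. Direct substitution gives
$$kh^2=\sigma^2,\qquad h^3=\sigma^2f_0/(2g_0n).\tag{2.3}$$

With probability tending to one, the $T_i$ are distinct, differ from $t_0$, and fall on both sides of $t_0$. We work on this event and label the data so that
$$T_{(1-l)}<\dots<T_{(0)}<t_0<T_{(1)}<\dots<T_{(r)},$$
with $\Delta_{(j)}$ the indicator belonging to $T_{(j)}$. Define the polygonal path
$$X_n(z)=\frac1h\int_0^z(\Delta_{(\lceil ky\rceil)}-\theta_0)\,dy,\qquad z\in I_n=[-l/k,\,r/k].$$
Let $s_n,s_n^0,L_n,R_n$ be its slopes and maxima. Put $\gamma_n=(\mathbb F_n(t_0)-\theta_0)/h$, let $J_n$ be the closed interval between $0$ and $\gamma_n$, and let
$$w_n(x)=\frac{\sigma^2}{u(1-u)},\qquad u=\theta_0+hx\in[0,1].$$

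**Proposition 2.2** *On the event just described, $\gamma_n$ is the smallest zero of $L_n-R_n$, and*
$$2\log\lambda_n=2\int_{J_n}|L_n-R_n|\,w_n\,dx,\tag{2.4}$$
$$T_{n,1}=2\int_{J_n}\{L_n-\min_{J_n}L_n+R_n-\min_{J_n}R_n\}\,dx,\tag{2.5}$$
$$|T_{n,j}-T_{n,1}|\le T_{n,1}\sup_{J_n}|w_n-1|,\qquad j=2,3.\tag{2.6}$$

These relations hold for every such data set, whatever the distribution of the indicators.

## 3 Limit Theory Under the Null Hypothesis

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Let $g_{1,1}$ and $g_{1,1}^0$ be the slopes $s$ and $s^0$ of the path $W(z)+z^2$. Let $\mathbb Z$ be the minimizer of this path, which is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Put
$$\mathbb D=\int\{g_{1,1}^2-(g_{1,1}^0)^2\}\,dz,\qquad \mathbb T=\int(g_{1,1}-g_{1,1}^0)^2\,dz .$$

**Theorem 3.1** *Suppose that Assumption A holds and the data are drawn from $(F,G)$. Then*
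$$(2\log\lambda_n,\ T_{n,1},\ W_n)\to_d(\mathbb D,\ \mathbb T,\ g_{1,1}(0)^2),$$
*and $g_{1,1}(0)^2\stackrel d=4\mathbb Z^2$. Moreover $T_{n,j}-T_{n,1}\to_p0$ for $j=2,3$.*

## 4 Limit Theory Under Local Alternatives

The alternatives are those of Banerjee and Wellner (2005).

**Assumption B:** The $F_n$ are continuous distribution functions. For some $c>0$, the functions
$$B_n(y)=n^{1/3}(F_n-F)(t_0+n^{-1/3}y)$$
vanish for $|y|\ge c$ and converge uniformly to a function $B$.

Then $B$ is continuous and vanishes outside $(-c,c)$. Hence
$$\phi(z)=\frac{b^{1/3}}{a^{4/3}}\,g_0\int_0^{\rho z}B(y)\,dy$$
is bounded and continuously differentiable, with $\phi'(z)=2B(\rho z)/(f_0\rho)$. Almost surely,
$$X_\phi(z)=W(z)+z^2+\phi(z)$$
is a path. Write $g_{1,1,\phi}$ and $g^0_{1,1,\phi}$ for its slopes $s$ and $s^0$, and put
$$\mathbb D_\phi=\int\{g_{1,1,\phi}^2-(g_{1,1,\phi}^0)^2\}\,dz,\qquad \mathbb T_\phi=\int(g_{1,1,\phi}-g_{1,1,\phi}^0)^2\,dz .$$

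**Theorem 4.1** *Suppose that Assumptions A and B hold and the $n$th sample is drawn from $(F_n,G)$. Then*
$$(2\log\lambda_n,\ T_{n,1},\ W_n)\to_d(\mathbb D_\phi,\ \mathbb T_\phi,\ g_{1,1,\phi}(0)^2),$$
*and $T_{n,j}-T_{n,1}\to_p0$ for $j=2,3$.*

In particular, all three score statistics converge in distribution to $\mathbb T_\phi$.

## 5 Conclusions

The proof is short for three reasons. (i) The formulas of Section 2 are exact, so the likelihood is never expanded and the only approximation in them is $w_n\to1$. (ii) They involve maximum values, which are Lipschitz in the path, so we need no convergence theorem for slopes or for locations of maxima. (iii) The only tail estimate concerns a sum of independent variables, and it is the same under the null hypothesis and the alternatives.

The formulas use the fact that the Bernoulli score is linear in the response, so we do not claim the generality of Banerjee (2007). We also do not treat fixed alternatives or the process-level limit of the MLEs.

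## 6 Proofs

We begin with a fact about supporting lines.

**Lemma 6.1** *Let $X$ be a path, let $E$ be one of $I,I_-,I_+$, and let $\tau$ maximize $\Phi_x$ over $E$. Then the GCM of $X$ on $E$ touches $X$ at $\tau$. Its slope is at most $x$ to the left of $\tau$ and at least $x$ to the right. Consequently*
$$L(x)=\int_{I_-}(s_--x)^+\,dz,\qquad R(x)=\int_{I_+}(x-s_+)^+\,dz.\tag{6.1}$$

**Proof.** The line $z\mapsto xz-\Phi_x(\tau)$ lies below $X$ on $E$ and meets $X$ at $\tau$. It therefore supports the GCM at $\tau$, which gives the first two claims.

The GCM on $I_+$ is continuous and vanishes at $0$, because a steep enough line through $(0,-\epsilon)$ is a minorant for each $\epsilon>0$. So for $E=I_+$ we have $R(x)=\int_0^\tau(x-s_+)\,dz$, and the slope inequalities turn this into (6.1). The case of $L$ is symmetric. □

**Proof of Proposition 2.1.** Let $\gamma$ be a zero of $L-R$, and let $\tau_\pm$ maximize $\Phi_\gamma$ over $I_\pm$. The line $\gamma z-R(\gamma)$ supports both one-sided GCMs, at $\tau_-$ and $\tau_+$ respectively. Let $C$ equal this line on $[\tau_-,\tau_+]$ and the one-sided GCMs elsewhere. Then $C$ is convex and $C\le X$. Any convex minorant of $X$ lies below $C$ outside $(\tau_-,\tau_+)$, and hence, by convexity, inside as well. So $C$ is the GCM on $I$, and Lemma 6.1 gives
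$$s=s_-\wedge\gamma\ \text{ for } z<0,\qquad s=s_+\vee\gamma\ \text{ for } z\ge0.\tag{6.2}$$

(i) By (6.2), $s(0-)\le\gamma\le s(0)$. Conversely, suppose that $\gamma<x\le s(0)$. Then $s_+\ge x$, so $R(x)=0$ by (6.1), and
$$0\le L(x)\le L(\gamma)=R(\gamma)\le R(x)=0 .$$
Thus $x$ is a zero. The case $s(0-)\le x<\gamma$ is symmetric. If $R>0$ everywhere, then $s_+(0)=-\infty$ by (6.1), and (6.2) shows that every zero equals $s(0)$.

(ii) The first claim follows by comparing (6.2) with the definition of $s^0$. Replacing $X(z)$ by $X(-z)$ changes the sign of $\gamma$ and preserves both sides of (2.1) and (2.2). We may therefore assume $\gamma\ge0$. By (6.2), for $z<0$,
$$s^2-(s^0)^2=(s-s^0)^2=\int_0^\gamma2x\,1\{s_->x\}\,dx,$$
while for $z>0$,
$$s^2-(s^0)^2=\int_0^\gamma2x\,1\{s_+<x\}\,dx,\qquad (s-s^0)^2=\int_0^\gamma2(\gamma-x)\,1\{s_+<x\}\,dx .$$
By (6.1) and Fubini's theorem, the sets $\{s_->x\}$ and $\{s_+<x\}$ have lengths $-L'(x)$ and $R'(x)$ for almost every $x$. Integrate over $z$, then integrate by parts in $x$. Since $L(\gamma)=R(\gamma)$, we get
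$$\int_I\{s^2-(s^0)^2\}\,dz=\int_0^\gamma2x(R'-L')\,dx=2\int_0^\gamma(L-R)\,dx,$$
$$\int_I(s-s^0)^2\,dz=\int_0^\gamma\{2(\gamma-x)R'-2xL'\}\,dx=2\int_0^\gamma\{R-R(0)+L-L(\gamma)\}\,dx .$$
By monotonicity of $L$ and $R$, these are (2.1) and (2.2). □

**Proof of Proposition 2.2.** Encode a distribution function $H$ by
$$\eta(z)=\{H(T_{(\lceil kz\rceil)})-\theta_0\}/h .$$
The possible $\eta$ are the nondecreasing functions which are constant on each cell $((j-1)/k,j/k)$ and take values in $U=[-\theta_0/h,(1-\theta_0)/h]$. The constraint $H(t_0)=\theta_0$ amounts to $\eta\le0$ on the left of $0$ and $\eta\ge0$ on the right. The slopes of the GCM of a polygonal path are averages of its slopes over blocks of cells. Hence $s_n$ is a possible $\eta$, and $s_n^0$ is a possible $\eta$ satisfying the constraint.

Let $\tau_\eta(x)\in I_n$ be the point with $\eta\le x$ on its left and $\eta>x$ on its right. Let $\tau_0(x)$ be this point for $\eta\equiv0$. The derivative of $\Delta\log u+(1-\Delta)\log(1-u)$ is $(\Delta-u)/(u(1-u))$. So, with $\ell_n(\theta_0)$ denoting the log-likelihood of the constant $\theta_0$,
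$$\ell_n(H)-\ell_n(\theta_0)=\int_0^1\sum_j(\Delta_{(j)}-u)\big(1\{H(T_{(j)})>u\}-1\{\theta_0>u\}\big)\frac{du}{u(1-u)} .$$
Each summand has an integrable positive part, so this identity holds in $[-\infty,\infty)$. Put $u=\theta_0+hx$, and let $\Phi_x$ refer to $X_n$. Then $\Delta_{(j)}-u$ is $-kh$ times the increment of $\Phi_x$ over the $j$th cell. The sum telescopes, and $kh^2=\sigma^2$ gives
$$\ell_n(H)-\ell_n(\theta_0)=\int_U\{\Phi_x(\tau_\eta(x))-\Phi_x(\tau_0(x))\}\,w_n(x)\,dx.\tag{6.3}$$

We maximize (6.3) one level at a time. Always $\Phi_x(\tau_\eta(x))\le L_n(x)\vee R_n(x)$. By Lemma 6.1, $\eta=s_n$ attains this bound for all but finitely many $x$.

Under the constraint, $\tau_\eta(x)\le0$ for $x<0$ and $\tau_\eta(x)\ge0$ for $x>0$. The bound then becomes $L_n(x)$ for $x<0$ and $R_n(x)$ for $x>0$. At negative levels $s_n^0$ crosses where $s_-$ does, and at positive levels where $s_+$ does. So, by Lemma 6.1 again, $\eta=s_n^0$ attains this bound for all but finitely many $x$.

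It follows that $s_n$ and $s_n^0$ encode $\mathbb F_n$ and $\mathbb F_n^0$. Subtracting the two finite maxima of (6.3) gives
$$\log\lambda_n=\int_{U\cap(-\infty,0)}(R_n-L_n)^+w_n\,dx+\int_{U\cap(0,\infty)}(L_n-R_n)^+w_n\,dx.\tag{6.4}$$
Since $\mathbb F_n(t_0)=\mathbb F_n(T_{(0)})$, we have $\gamma_n=s_n(0-)$. By Proposition 2.1(i), this is the smallest zero of the nonincreasing function $L_n-R_n$. Hence (6.4) reduces to (2.4).

Finally, $kh^2=\sigma^2$ gives $T_{n,1}=\int(s_n-s_n^0)^2\,dz$. The statistics $T_{n,2}$ and $T_{n,3}$ are the same integral with the weights $w_n(s_n)$ and $w_n(s_n^0)$ inserted. Now (2.5) and (2.6) follow from Proposition 2.1(ii). □

The next lemma is the probabilistic core of the proof. It uses the invariance principle in the following form (Prokhorov, 1956; see also Billingsley, 1999, Theorem 18.2). Let $k\to\infty$, and for each $n$ let $\xi_{n,j}$, $1\le j\le\lceil Kk\rceil$, be independent and centered. Suppose that they are bounded by constants tending to $0$, and that $k\operatorname{Var}\xi_{n,j}\to1$ uniformly in $j$. Then the polygonal line through the points $(j/k,\sum_{i\le j}\xi_{n,i})$ converges in distribution in $C[0,K]$ to standard Brownian motion.

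**Lemma 6.2** *Under the hypotheses of Theorem 4.1, $(L_n,R_n)\to_d(L,R)$ in $C(\mathbb R)^2$ with the topology of locally uniform convergence, where $L$ and $R$ are the maxima of $X_\phi$.*

**Proof.** *Step 1: the inspection times.* Take $T_1,T_2,\dots$ to be a single i.i.d. sequence. For fixed $z\neq0$, the number of $i\le n$ with $T_i$ between $t_0$ and $t_0+\delta z$ is binomial with mean $(1+o(1))k|z|$. Since $k\asymp n^{2/3}$, Chernoff's bound and the Borel–Cantelli lemma show that, almost surely, this number divided by $k$ tends to $|z|$ for every rational $z$. We condition on such a sequence. By bounded convergence, it suffices to prove the lemma conditionally.

Now $I_n$ eventually contains any given compact set. Inverting the counts gives $(T_{(\lceil kz\rceil)}-t_0)/\delta\to z$, and by monotonicity the convergence is locally uniform. Put $p_j=F_n(T_{(j)})$. By Assumptions A and B, the nondecreasing functions $m_n(z)=(p_{\lceil kz\rceil}-\theta_0)/h$ satisfy
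$$m_n(z)\to2z+2B(\rho z)/(f_0\rho)=2z+\phi'(z)\qquad\text{locally uniformly.}\tag{6.5}$$

*Step 2: bounded intervals.* Write $X_n=D_n+M_n$, where $D_n(z)=\int_0^zm_n$. The polygonal line $M_n$ has independent centered increments $(\Delta_{(j)}-p_j)/(\sigma\sqrt k)$, with variances
$$\frac{p_j(1-p_j)}{\sigma^2k}\le\frac1{4\sigma^2k}.$$
By (6.5), $D_n(z)\to z^2+\phi(z)$ locally uniformly, and $p_j\to\theta_0$ uniformly for $|j|\le Kk+1$. Apply the invariance principle to the two independent halves of $M_n$. It gives $X_n\to_dX_\phi$ in $C[-K,K]$ for every $K$.

Fix $N>0$. Let $V_n$ and $V$ be the restrictions of $(L_n,R_n)$ and $(L,R)$ to $[-N,N]$. Define $V_n^K$ and $V^K$ in the same way, but with maxima taken only over $|z|\le K$. These truncated maxima are Lipschitz functions of the path in the uniform norm. Hence $V_n^K\to_dV^K$ in $C[-N,N]^2$.

*Step 3: the tails.* The function $D_n$ is convex with $D_n(0)=0$, and $D_n(\pm K)/K\to K+\phi(\pm K)/K$. Since $\phi$ is bounded, for every large $K$ and all sufficiently large $n$ we have
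$$D_n(z)\ge(N+1)|z|\qquad\text{for } z\in I_n,\ |z|\ge K .$$
For $y\ge1/k$, Kolmogorov's inequality on each side of $0$ gives
$$P\Big(\max_{z\in I_n,\,|z|\le2y}|M_n(z)|>y\Big)\le\frac{2\lceil2yk\rceil}{4\sigma^2ky^2}\le\frac{3}{2\sigma^2y}.$$
Sum this over $y=K,2K,4K,\dots$. Outside an event of probability at most $3/(\sigma^2K)$, we obtain $|M_n(z)|\le|z|$ for all $|z|\ge K$. In that case
$$xz-X_n(z)\le0\qquad\text{for }|x|\le N,\ |z|\ge K .$$
The value $0$ is already attained at $z=0$, so $V_n=V_n^K$. Also $P(V\ne V^K)\to0$ as $K\to\infty$, because $X_\phi(z)/|z|\to\infty$ almost surely.

Combining this with Step 2, for every continuous $\psi$ with $|\psi|\le1$ and every large $K$,
$$\limsup_n|E\psi(V_n)-E\psi(V)|\le\frac{6}{\sigma^2K}+2P(V\ne V^K).$$
Letting $K\to\infty$ gives $V_n\to_dV$. Since $N$ was arbitrary, the lemma follows. □

**Proof of Theorem 4.1.** Almost surely $\liminf_{z\downarrow0}W(z)/z=-\infty$, while $z^2+\phi(z)=O(z)$ as $z\downarrow0$. Hence $R>0$ everywhere. By Proposition 2.1(i), the only zero of $L-R$ is $\gamma=g_{1,1,\phi}(0)$.

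By Proposition 2.2, the quantities $\gamma_n$, $2\log\lambda_n$, $T_{n,1}$ and the right side of (2.6) are functions of $(L_n,R_n)$. To find their joint limit, we may therefore assume that the convergence in Lemma 6.2 holds almost surely. This is Skorokhod's representation theorem for separable metric spaces (Billingsley, 1999, Theorem 6.7).

For each $\epsilon>0$, the nonincreasing function $L_n-R_n$ is then eventually positive at $\gamma-\epsilon$ and negative at $\gamma+\epsilon$. So $\gamma_n\to\gamma$. Since $h\to0$, it follows that $\sup_{J_n}|w_n-1|\to0$. Thus the right sides of (2.4) and (2.5) converge to those of (2.1) and (2.2) for the path $X_\phi$, which equal $\mathbb D_\phi$ and $\mathbb T_\phi$. The right side of (2.6) tends to $0$. On the original probability space, this proves
$$(2\log\lambda_n,\,T_{n,1},\,\gamma_n)\to_d(\mathbb D_\phi,\,\mathbb T_\phi,\,\gamma),\qquad T_{n,j}-T_{n,1}\to_p0\quad(j=2,3).$$

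It remains to treat the Wald statistic. By (2.3),
$$W_n=\gamma_n^2\left[\frac{\sigma^2f_0/g_0}{\mathbb F_n(t_0)(1-\mathbb F_n(t_0))\hat f_n/\hat g_n}\right]^{2/3},$$
and $\mathbb F_n(t_0)=\theta_0+h\gamma_n\to_p\theta_0$. By Slutsky's theorem, it suffices to check that $\hat f_n$ and $\hat g_n$ remain consistent under $(F_n,G)$.

Under $(F,G)$, the likelihood ratio of the sample for $(F_n,G)$ against $(F,G)$ has second moment
$$\Big(1+\int\frac{(F_n-F)^2}{F(1-F)}\,dG\Big)^n=(1+O(n^{-1}))^n=O(1).$$
Indeed, the integrand is $O(n^{-2/3})$ and vanishes outside an interval of $G$-measure $O(n^{-1/3})$. By the Cauchy–Schwarz inequality, events whose probabilities tend to $0$ under $(F,G)$ also have probabilities tending to $0$ under $(F_n,G)$. This gives the required consistency. □

**Proof of Theorem 3.1.** Take $F_n=F$ in Theorem 4.1, so that $\phi=0$. Only the law of $\gamma=g_{1,1}(0)$ remains to be identified. Fix $x$. Since
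$$-\Phi_x(z)=W(z)+(z-x/2)^2-x^2/4$$
and $W$ has stationary increments, $\Phi_x$ almost surely has a unique maximizer, distributed as $\mathbb Z+x/2$. Now $\gamma>x$ if and only if $L(x)>R(x)$, that is, if and only if this maximizer is negative. Hence $P(\gamma>x)=P(-2\mathbb Z>x)$ for all $x$, and $\gamma^2\stackrel d=4\mathbb Z^2$. □
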